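# On a Sharp Variance Criterion for Uniqueness in Complementarity Problems with Independent Random Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nonlinear and Mixed Complementarity Problems (NCP and MCP) defined by $F_i(x)=g_i(x_i)-(Ax)_i$ on a rectangle in the nonnegative orthant. Here $g_i'\ge1$, and $A$ has independent, centered, sub-Gaussian entries of order $n^{-1/2}$. Suppose that the matrix of variances of $A$ has spectral radius below 2 by a fixed margin. Under uniform smoothness, growth and exposure conditions, we prove that, except with exponentially small probability, there is exactly one solution, the Jacobian at it is a partial P-matrix, and a dimension-free global error bound holds. The distributions, the variances and the functions $g_i$ may all be heterogeneous. For every sub-Gaussian entry distribution, the constant 2 cannot be increased. The proof rests on a rearrangement inequality for nonnegative monotone functions of Gaussian variables.

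## 1 Introduction

Consider a rectangle $M=[a,b]\subset\mathbb R^n_+$, where $0\le a_i<b_i\le\infty$, and a function $F:M\to\mathbb R^n$. A vector $x\in M$ solves the *mixed complementarity problem* if, for every $i$,

$$F_i(x)>0\Rightarrow x_i=a_i,\qquad F_i(x)<0\Rightarrow x_i=b_i.$$

We write $\mathrm{MCP}(F,M)$ for the solution set. The case $M=\mathbb R^n_+$ is the *nonlinear complementarity problem*. Equilibria of network games, ecosystems and recurrent networks solve problems of this kind with

$$F_i(x)=g_i(x_i)-(Ax)_i, \tag{1}$$

where $g_i$ is a marginal cost and $A$ is the matrix of interactions. We normalize the rows so that $g_i'\ge1$.

Uniqueness is usually obtained from a global property of $F$, such as monotonicity or the P-property (see Facchinei-Pang [9] and, for network games, Parise-Ozdaglar [15]). The index approach of Saigal-Simon [19] asks for less. In the form given by Simsek-Ozdaglar-Acemoglu [20], it needs a boundary condition and the positivity of certain principal minors of the Jacobian at the solutions only. This *partial P-matrix* condition does not require strict complementarity. However, it refers to solutions that one does not know, and it is not clear how far beyond the global conditions it reaches in a large network.

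This question can be made precise when $A$ is random. The best studied case is the Lotka-Volterra model, where $g_i(t)=t-1$, $M=\mathbb R^n_+$, and the $A_{ij}$ are i.i.d. with mean zero and variance $\kappa/n$. The uniqueness theorems in Clenet-Massol-Najim [8], Akjouj et al. [2, Theorem 3.3] and Gueddari-Hachem-Najim [13] use positive definiteness, which requires $\kappa<1/2$. For Gaussian entries, even the P-property fails when $\kappa>1$ (see Section 5.1). Nonrigorous calculations of Bunin [5], Galla [11] and Ros et al. [17] place the transition of this model at $\kappa=2$. In a related mean-field analysis of neural networks, Aljadeff-Stern-Sharpee [3] identify the spectral radius of the variance matrix as the relevant parameter.

We show that the value 2 is not special to the linear model, to Gaussian entries, or to equal variances. It is a consequence of the constraint $x\ge0$. Let $A$ have independent, centered, sub-Gaussian entries of order $n^{-1/2}$, and put $V_{ij}=\mathbb EA_{ij}^2$. Under the regularity assumptions of Section 2, if the spectral radius $\rho(V)$ stays below 2 by a fixed margin, then with high probability the solution is unique and satisfies the partial P-matrix condition. No larger constant has this property. We do not treat correlated entries, nonzero means, or sparse networks.

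Counting solutions by the Kac-Rice formula, as in [17] or in the work of Huang-Sellke [14] on spin glasses, is not available for discrete entries. We control all approximate solutions instead, and then prove that a whole family of nearby Jacobians is invertible. The main new ingredient is Lemma 2, which produces the constant 2 for all nonlinearities at once. The other tools have the following sources.

- We condition on an iteration, as in Bolthausen [4], and then apply Gordon's inequality [12] in block form (cf. [1]). Applying a Gaussian comparison after such conditioning is an idea of Celentano [6].
- We pass to general matrices by the Lindeberg method [7] and the weak regularity lemma [10].
- We treat large coordinates separately, in the spirit of Rudelson-Vershynin [18].

Section 2 states the theorems. Section 3 establishes properties of nonnegative responses and of a limiting system. Section 4 proves the uniqueness theorem, and Section 5 gives examples, including the one that shows sharpness.

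For $x\in\mathbb R^n$ we use the *normalized* norm $\|x\|=(n^{-1}\sum_ix_i^2)^{1/2}$, and $\|x\|_T$ is the same expression with the sum restricted to $i\in T$. The Euclidean norm is $|x|_2$, and $\|A\|$ is the operator norm of $A$. Diagonal matrices are identified with vectors and normed as such. Products, powers, inequalities and minima ($\wedge$) of vectors are componentwise. For a random variable, $\|U\|_2=(\mathbb EU^2)^{1/2}$. The letter $\xi$ denotes a standard normal variable.

## 2 Uniqueness Results for the NCP and the MCP

### 2.1 Assumptions

Let $f_i(v)$ equal $a_i$ for $v\le g_i(a_i)$, equal $b_i$ for $v\ge g_i(b_i)$, and equal $g_i^{-1}(v)$ in between. With $f(v)=(f_i(v_i))_i$, the solutions for (1) are the zeros of

$$H(x)=x-f(Ax).$$

The vector $f(0)$ is the solution in the absence of interactions. Fix a constant $K\ge1$.

**Assumption RI (Random Interactions):** The entries of $A$ are independent and centered, and $\mathbb E\exp(nA_{ij}^2/K)\le2$.

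**Assumption SM (Smooth Monotone Costs):** Each $g_i$ is twice continuously differentiable, with $g_i'\ge1$, $|g_i''|\le K$ and $f_i(0)\le K$.

**Assumption GC (Growth Condition):** There are $\alpha_i\in[0,1]$ such that $|f_i(v)-\alpha_iv_+|\le K(1+|v|)^{1-1/K}$ for all $v$.

**Assumption EX (Exposure):** $\sum_jV_{ij}f_j(0)^2\ge1/K$ for every $i$.

Assumption RI implies $V_{ij}\le K/n$, and it allows entries that vanish identically. Assumption GC holds for every MCP with $b_i\le K$. For the NCP it serves as a boundary condition. Assumption EX says that each agent is influenced by a nonnegligible group of agents who would be active on their own.

### 2.2 Main Theorems

Following [20], a solution $x^*$ is *strongly non-degenerate* if $\det(\nabla F(x^*)|_J)>0$ for every $J$ with

$$\{i\mid a_i<x_i^*<b_i\}\subset J\subset\{i\mid F_i(x^*)=0\}. \tag{2}$$

Here $|_J$ denotes the principal submatrix. This is the partial P-matrix condition.

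**Theorem 1** For every $K$ there are $c,C>0$ with the following property. Suppose that Assumptions RI, SM, GC and EX hold, and that
$$\rho(V)\le2-1/K.$$
Then, with probability at least $1-Ce^{-cn}$:

(i) $\mathrm{MCP}(F,M)$ has exactly one element $x^*$.

(ii) $x^*$ is strongly non-degenerate.

(iii) $\|x-x^*\|\le C\|H(x)\|$ for all $x\in\mathbb R^n_+$.

**Theorem 2** For every $\kappa>2$ there are scalars $0<a<b<\infty$ and an affine function $g$ with $g'\ge1$ such that the following holds. Let $g_i=g$, let $M=[a,b]^n$, and let the entries of $\sqrt{n/\kappa}\,A$ be i.i.d. with any fixed centered sub-Gaussian law of variance one. Then, with probability at least $1-Ce^{-cn}$, there are two solutions $x,x'$ with $\|x-x'\|\ge1/2$. The constants depend on $\kappa$ and on the law.

The problems in Theorem 2 satisfy all four assumptions for a suitable $K$, and they have $\rho(V)=\kappa$. Thus 2 is the best constant in Theorem 1. We do not claim that every problem with $\rho(V)>2$ has several solutions.

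## 3 Nonnegative Responses and Their Properties

A *response* is a nonnegative, nondecreasing, 1-Lipschitz function on $\mathbb R$. It is *regular* if it has at most two *breakpoints* and its derivative is $K$-Lipschitz on each of the open intervals that they determine. Under Assumption SM, $f_i$ is regular, and so is $f_i\wedge L$ for $L>K$.

### 3.1 Three Inequalities

Let $\mu$ be a positive probability vector on a finite set of *types*, with inner product $\langle\varphi,\varphi'\rangle=\sum_p\mu_p\varphi_p\varphi_p'$ and norm $\|\cdot\|_\mu$. A *kernel* is a nonnegative array $W$ acting by $(W\varphi)_p=\sum_qW_{pq}\mu_q\varphi_q$. We write $\rho(W)$ for the spectral radius of this operator, $W^*$ for its adjoint, and $W\theta$ for the kernel $W_{pq}\theta_q$ when it is used as an operator. If $W_{pq}\le B$, Minkowski's inequality gives

$$\big(W(\varphi+\varphi')^2\big)^{1/2}\le(W\varphi^2)^{1/2}+\sqrt B\,\|\varphi'\|_\mu. \tag{3}$$

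**Lemma 1** Let $Q$ be a kernel with entries at most $B$, and let $\rho(Q)\le r<r'$. Then there is a vector $w$ with $1\le w\le C$ and $Qw\le r'w$, where $C$ depends only on $B,r,r'$. If $r'<1$, then for $j\in\{1,2\}$, $\varphi\ge0$ and any scalar $\varepsilon\ge0$,

$$\varphi\le(Q\varphi^j)^{1/j}+\varepsilon\quad\Longrightarrow\quad\varphi\le C\varepsilon. \tag{4}$$

**Proof.** Put $w=\sum_{l\ge0}(Q/r')^l1$. Then $w\ge1$, $Qw\le r'w$ and $w\le1+B\|w\|_\mu/r'$. It therefore suffices to bound $(r'-Q)^{-1}$ on $L^2(\mu)$.

The Hilbert-Schmidt norm of $Q$ is at most $B$. In a Schur basis, $r'-Q=(r'-\Lambda)(I-U)$, where $\Lambda$ is diagonal and $U$ is strictly upper triangular with Hilbert-Schmidt norm at most $B'=B/(r'-r)$. Suppose $u=Uu+y$, and let $\nu_i$ be the Euclidean norm of row $i$ of $U$. The sums $S_i=\sum_{l\ge i}|u_l|^2$ satisfy $S_i\le(1+2\nu_i^2)S_{i+1}+2|y_i|^2$. Hence $|u|_2^2\le2e^{2B'^2}|y|_2^2$, which gives the required bound.

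For (4), the number $m=\max_p\varphi_p/w_p^{1/j}$ satisfies $m\le r'^{1/j}m+\varepsilon$. **Q.E.D.**

The next lemma limits the correlation with fresh noise that a response can acquire through an arbitrary perturbation of its argument.

**Lemma 2** Let $f$ be a response, let $\xi,h$ be independent standard normal variables, and let $s>0$. Let $e$ be any square integrable random variable, and put $y=f(s\xi+e)$. Then

$$(\mathbb Ehy)^2\le\min\Big(1,\frac{\|y\|_2}{\sqrt2\,s}\Big)\,\|e\|_2^2.$$

**Proof.** Let $t=\mathbb Ehy$. Since $t=\mathbb Eh(y-f(s\xi))$, we have $|t|\le\|e\|_2$.

Put $v=s\xi+e$. On an enlarged probability space, choose a standard normal $\xi^*$ such that $v$ is a nondecreasing function of $\xi^*$. Both $y$ and $v-y$ are nondecreasing functions of $v$. By the Hardy-Littlewood rearrangement inequality, $\xi^*$ maximizes the covariance with each of them among all standard normal variables.

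Write $m=\mathbb E\xi^*y$ and $u=\mathbb E\xi y$. Comparing $\xi^*$ with the unit linear combinations of $\xi$ and $h$ gives $u^2+t^2\le m^2$. Since also $\mathbb E(\xi^*-\xi)(v-y)\ge0$,

$$\|e\|_2^2=\|v-s\xi^*\|_2^2+2s\,\mathbb E(\xi^*-\xi)v\ge2s(m-u).$$

Therefore $t^2\le2m(m-u)\le m\|e\|_2^2/s$. Finally, $y\ge0$ implies $m\le\mathbb E\xi^*_+y\le\|y\|_2/\sqrt2$. **Q.E.D.**

**Lemma 3** Let $s,\nu,\theta\ge0$ be vectors such that $W\nu^2\le s^2$, $\sqrt2\,s\theta\le\nu$, and $\theta_p=0$ whenever $s_p=0$. Then $\rho(W\theta)\le(\rho(W)/2)^{1/2}$.

**Proof.** For $r'>\rho(W)$, take $w>0$ with $Ww\le r'w$. By Cauchy-Schwarz,

$$W(\theta s\sqrt w)\le W(\nu\sqrt w)/\sqrt2\le(r'/2)^{1/2}s\sqrt w.$$

The columns of $W\theta$ with $s_p=0$ vanish, and $s\sqrt w$ is positive on the remaining types. Hence $\rho(W\theta)\le(r'/2)^{1/2}$. **Q.E.D.**

### 3.2 Models with Finitely Many Types

For a response $f$, define

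$$N(s)=\|f(s\xi)\|_2,\qquad\theta(s)=\mathbb Ef'(s\xi)^2,\qquad\beta(s)=s^{-1}\mathbb E[f(s\xi)f'(s\xi)\xi],$$

with $\theta(0)=\beta(0)=0$. Gaussian integration by parts gives $s\theta(s)\le s\,\mathbb Ef'(s\xi)=\mathbb E\xi f(s\xi)$. Both $\mathbb E\xi_+f(s\xi)$ and $\mathbb E\xi_-f(s\xi)$ are at most $N(s)/\sqrt2$, and $(N^2)'=2s\beta$. It follows that

$$\sqrt2\,s\max(\theta,|\beta|)\le N,\qquad|N(s)-N(s')|\le|s-s'|/\sqrt2. \tag{5}$$

If $Z,Z'$ are centered and jointly Gaussian with the same variance $s^2$, then

$$\mathbb E(f(Z)-f(Z'))^2\le\theta(s)\,\mathbb E(Z-Z')^2. \tag{6}$$

This follows from the Hermite expansion of $f$, because $1-r^j\le j(1-r)$ for $|r|\le1$.

**Definition 1** A *model* with parameter $B\ge K$ consists of a probability vector $\mu$, a kernel $W\le B$, and responses $f_p$ with $\|f(0)\|_\mu\le B$. It is *subcritical* if $\rho(W)\le2-1/B$.

A *fixed point* is a vector $\sigma\ge0$ with $\sigma^2=WN(\sigma)^2$, where $N(\sigma)=(N_p(\sigma_p))_p$. We write $\theta$ and $\beta$ for the vectors $(\theta_p(\sigma_p))_p$ and $(\beta_p(\sigma_p))_p$. The fixed point is *stable* if the $f_p$ are regular, $f_p(0)\le B$, $1/B\le\sigma\le B$, and
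$$\rho\big(W\max(\theta,|\beta|)\big)\le1-1/B.$$

The fixed point equation is the usual mean-field equation for random networks [21]. In this section, $C$ and $c$ depend only on $B$. In particular, they do not depend on the number of types.

**Lemma 4** A subcritical model has a fixed point. It satisfies $\frac12Wf(0)^2\le\sigma^2\le C$ and $\rho(W\max(\theta,|\beta|))\le(\rho(W)/2)^{1/2}$.

**Proof.** Take $w>0$ with $Ww\le r'w$ and $r'<2$. By (5), the map $s\mapsto(WN(s)^2)^{1/2}$ is a contraction in the norm $\max_p|s_p|/\sqrt{w_p}$. By (3) and (5), its fixed point satisfies $\sigma\le(W\sigma^2/2)^{1/2}+C$, so (4) gives $\sigma\le C$. The lower bound holds because $f(s\xi)\ge f(0)$ when $\xi\ge0$. The last claim follows from (5) and Lemma 3. **Q.E.D.**

The following objects describe the possible limits of a pair $(z,Az)$, where $z$ may depend on $A$ in any way. For a family of random variables $U=(U_p)$, let $[U]$ be the vector $(\|U_p\|_2)_p$, and let $\|U\|=\|[U]\|_\mu$.

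**Definition 2** Fix a model, a fixed point $\sigma$ and an integer $k\ge1$. An *admissible system* consists, for each type $p$, of

- square integrable variables $z_p$ and $e_p$,
- a centered Gaussian vector $(Z_p,Z_p^0,\dots,Z_p^k)$,
- a standard normal variable $h_p$ independent of that Gaussian vector.

With $X^0=N(\sigma)$, $X^{l+1}=f(Z^l)$ and $t_p=\mathbb Eh_pz_p$, we require

$$\mathbb EZ^lZ^j=W\,\mathbb EX^lX^j,\qquad\mathbb EZZ^l=W\,\mathbb EzX^l,\qquad\mathbb EZ^2=W\,\mathbb Ez^2, \tag{7}$$

$$\langle\lambda,[e]\rangle\le\big\langle t,(W^*\lambda^2)^{1/2}\big\rangle\quad\text{for all }\lambda\ge0. \tag{8}$$

The variable $Z+e$ represents $Az$.

Suppose that $\sigma$ is stable, or is given by Lemma 4. By (7), each $Z^l$ has variance $\sigma^2$. By (6), the vectors $d^l=[Z^l-Z^{l-1}]^2$ satisfy $d^{l+1}\le W(\theta d^l)$. Lemma 1 then gives $\tau\in(0,1)$, depending only on $B$, such that

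$$[X^k-f(Z^k)]\le[Z^k-Z^{k-1}]\le C\tau^k. \tag{9}$$

Throughout the rest of the paper, we put $\gamma=k^{-8}$ and $\dot f(v)=(f(v+\gamma)-f(v))/\gamma$.

**Proposition 1** Every admissible system has the following properties.

(i) If the model is subcritical and $\sigma$ is given by Lemma 4, then
$$\|z-X^k\|\le C\big(\|z-f(Z+e)\|+\tau^k\big).$$

(ii) If $\sigma$ is stable, $k\ge C$ and $|z_p|\le1$ for all $p$, then
$$\|z\|\le C\big(\big\||z-\dot f(Z^k)(Z+e)|\wedge1\big\|+\tau^k\big).$$

**Proof.** We first show that, for vectors $0\le\vartheta\le1$ and $u\ge0$ with $\rho(W\vartheta)\le1-c$,

$$t\le\sqrt\vartheta\,[e]+u\quad\Longrightarrow\quad\|e\|\le C\|u\|_\mu. \tag{10}$$

Lemma 1, applied to the adjoint of $W\vartheta$, gives $1\le\lambda\le C$ with $\vartheta\,W^*\lambda^2\le(1-c/2)\lambda^2$. With this $\lambda$, (8) yields $\langle1,[e]\rangle\le C\|u\|_\mu$. Now take $\lambda=[e]$ in (8). Since $W^*[e]^2\le B\|e\|^2$, we obtain $\|e\|\le\sqrt B\,\langle1,[e]+u\rangle$, and (10) follows.

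Let $s=[Z]=(W[z]^2)^{1/2}$. Write $Z_p=s_p\xi_p$, using a fresh standard normal variable $\xi_p$ if $s_p=0$.

(i) Put $y=f(Z+e)$, $\varepsilon=\|z-y\|+\tau^k$ and $\tilde s=s+\sqrt B\varepsilon$. By (3), $W[y]^2\le\tilde s^2$. Apply Lemma 2 to $Z+e=\tilde s\xi+(e-\sqrt B\varepsilon\xi)$. This gives

$$t\le\sqrt\vartheta\,[e]+\sqrt B\varepsilon+[z-y],\qquad\vartheta=1\wedge\frac{[y]}{\sqrt2\,\tilde s}.$$

By Lemma 3, $\rho(W\vartheta)\le1-c$. Hence $\|e\|\le C\varepsilon$ by (10), and $r=z-f(Z)$ satisfies $\|r\|\le C\varepsilon$.

Next, (3) and (5) give $|s-\sigma|\le(W(s-\sigma)^2/2)^{1/2}+C\varepsilon$. Thus $|s-\sigma|\le C\varepsilon$ by (4). Let $\Delta=[\sigma\xi-Z^k]$. By (6) and (9),

$$[z-X^k]\le\sqrt\theta\,\Delta+[r]+C\varepsilon.$$

By (7), $[Z-Z^k]^2=W[z-X^k]^2$. Consequently $\Delta\le(W(\theta\Delta^2))^{1/2}+C\varepsilon$. Now (4) gives $\Delta\le C\varepsilon$, which proves (i).

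(ii) Put $D=\dot f(Z^k)$ and $\varepsilon=\||z-D(Z+e)|\wedge1\|$. Since the responses are regular and $\sigma\ge1/B$, we have $\mathbb E|D_p-f_p'(Z_p^k)|\le C\gamma$. In particular, $[D]^2\le\theta+C\gamma$. Testing against the vector $w$ that Lemma 1 provides for $W\theta$, we see that $\rho(W[D]^2)\le1-c$ when $k$ is large.

Let $\pi$ be the projection onto $[-R,R]$, where $R\ge1$ will be chosen below. Put $r=z-\pi(D(Z+e))$, so that $\|r\|\le2R\varepsilon$. Since $h$ is independent of $(D,Z)$,

$$t=\mathbb Ehr+\mathbb Eh\big(\pi(DZ+De)-\pi(DZ)\big)\le[r]+[D][e].$$

Thus $\|e\|\le CR\varepsilon$ by (10). Moreover,
$$s\le\sqrt B\|z\|\le\sqrt B,\qquad[DZ-\pi(DZ)]\le\sqrt3s^2/R,\qquad[(D-f'(Z^k))Z]\le C\gamma^{1/4}s.$$
Therefore

$$z=f'(Z^k)Z+r',\qquad\|r'\|\le CR\varepsilon+C(R^{-1}+\gamma^{1/4})\|z\|. \tag{11}$$

Let $\varepsilon'=\|r'\|+\tau^k$ and $\chi=\mathbb EZZ^k$. The variable $Z-\chi Z^k/\sigma^2$ is independent of $Z^k$, so $\mathbb E[f(Z^k)f'(Z^k)Z]=\beta\chi$. By (7), (9) and (11),
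$$|\chi|\le W(|\beta||\chi|)+C\varepsilon',$$
and (4) gives $|\chi|\le C\varepsilon'$. The same independence now shows that

$$[z]\le\sqrt\theta\,s+[r']+C\varepsilon'.$$

Hence $s\le(W(\theta s^2))^{1/2}+C\varepsilon'$. By (4), $s\le C\varepsilon'$, and so $\|z\|\le C\varepsilon'$. When $R$ is a large constant and $k$ is large, the last term in (11) can be absorbed into the left side. **Q.E.D.**

## 4 Proof of the Uniqueness Result

In this section, $C$, $c$ and $\tau$ depend only on $K$ and $B$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C'e^{-c'n}$. The constants $C',c'$ may depend on auxiliary parameters such as $k$ and $L$, but not on $n$ or on the instance.

We use two standard consequences of Assumption RI (see [22]). First, $\|A\|\le C$ w.o.p., and we work on this event without further mention. Second, for a fixed set $T$ and a vector $z$ that is independent of the rows in $T$ and satisfies $\|z\|\le R$,

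$$\mathbb P(\|Az\|_T>\eta)\le2^{|T|}\exp\big(-cn\eta^2/R^2\big). \tag{12}$$

### 4.1 Vectors with Bounded Coordinates

Given responses $f_i\le L$ and a deterministic $x^0\in[0,L]^n$, define

$$v^l=Ax^l,\qquad x^{l+1}=f(v^l).$$

For a compact interval $\mathcal I$ and bounded continuous functions $\psi_i$, let

$$\Psi(A)=\max_{z\in\mathcal I^n}\frac1n\sum_i\psi_i\big(x_i^k,v_i^k,z_i,(Az)_i\big).$$

We need Gordon's inequality [12] in the following form. Let $X_{\omega y}$ and $Y_{\omega y}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EX_{\omega y}X_{\omega'y'}\ge\mathbb EY_{\omega y}Y_{\omega'y'}$, with equality when $\omega=\omega'$. Then, for every continuous $\phi$,

$$\mathbb P\big(\min_\omega\max_y(X+\phi)\le0\big)\le\mathbb P\big(\min_\omega\max_y(Y+\phi)\le0\big).$$

**Lemma 5** Fix a model with $m$ types and responses at most $L$, a fixed point $\sigma$, and functions $\psi_p$. Partition $\{1,..,n\}$ into classes $I_p$ with $|I_p|/n\to\mu_p$. For $i\in I_p$ and $j\in I_q$, let $f_i=f_p$, $\psi_i=\psi_p$ and $x_i^0=N_p(\sigma_p)$, and let the $A_{ij}$ be independent centered Gaussians of variance $W_{pq}/n$. Then

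$$\limsup_n\mathbb E\Psi(A)\le S:=\sup\sum_p\mu_p\,\mathbb E\psi_p(X_p^k,Z_p^k,z_p,Z_p+e_p),$$

where the supremum is over admissible systems with $z_p\in\mathcal I$. Moreover, for $i\in I_p$, the law of $v_i^k$ tends to that of $\sigma_p\xi$.

**Proof.** Write the blocks of $A$ as $c_{pq}G_{pq}$, where $c_{pq}=(W_{pq}/n)^{1/2}$ and the $G_{pq}$ are independent standard Gaussian matrices. For each $q$, choose successively orthonormal vectors $u_q^0,\dots,u_q^k\in\mathbb R^{I_q}$. We require that $u_q^l$ be determined by $x^0,\dots,x^l$, and that $x_q^l$ lie in the span of $u_q^0,\dots,u_q^l$.

Put $\xi_{pq}^l=G_{pq}u_q^l$. The vector $x^l$ is determined by the $\xi^j_{pq}$ with $j<l$. By induction, the $\xi^l_{pq}$ are independent standard Gaussian vectors, and given them, the $G_{pq}$ remain independent and standard on the orthogonal complements of the $u_q^l$. We condition on these vectors.

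Let $z_q^\perp$ denote the projection of $z_q$ on that complement. Then

$$(Az)_p=m_p(z)+\sum_qc_{pq}G_{pq}z_q^\perp,\qquad m_p(z)=\sum_{q,l}c_{pq}(z_q^Tu_q^l)\,\xi_{pq}^l.$$

Fix $\eta>0$. Let $\Omega$ be the compact set of pairs $(z,v)$ with $z\in\mathcal I^n$, $\|v\|\le C\|z\|$ and $n^{-1}\sum_i\psi_i(x_i^k,v_i^k,z_i,v_i)\ge S+\eta$. For $(z,v)\in\Omega$ and $|y_p|_2\le1$, compare the processes

$$X=\sum_{p,q}c_{pq}\big(y_p^TG_{pq}z_q^\perp+\iota_{pq}|y_p|_2|z_q^\perp|_2\big),$$
$$Y=\sum_{p,q}c_{pq}\big(|z_q^\perp|_2\,y_p^T\zeta_{pq}-|y_p|_2\,h_{pq}^Tz_q^\perp\big).$$

Here the scalars $\iota_{pq}$ and the vectors $\zeta_{pq},h_{pq}$ are fresh standard Gaussians. The covariance of $X$ minus that of $Y$ is

$$\sum_{p,q}c_{pq}^2\big(|y_p|_2|y_p'|_2-y_p^Ty_p'\big)\big(|z_q^\perp|_2|z_q'^\perp|_2-(z_q^\perp)^Tz_q'^\perp\big).$$

It is nonnegative, and it vanishes when $z=z'$. Apply Gordon's inequality with $\phi=\sum_py_p^T(m_p(z)-v_p)$, and restrict to the independent event that all $\iota_{pq}\le0$. The probability that some $(z,Az)$ lies in $\Omega$ is then at most $2^{m^2}$ times the probability that some $(z,v)\in\Omega$ satisfies

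$$|v_p-Z_p|_2\le\sum_qc_{pq}h_{pq}^Tz_q^\perp\quad\text{for all }p,\qquad Z_p:=m_p(z)+\sum_qc_{pq}|z_q^\perp|_2\,\zeta_{pq}. \tag{13}$$

Suppose that the latter probability, averaged over the conditioning, does not tend to zero. Then we can select realizations along a subsequence for which (13) holds and the following two properties hold as well. On each class, the joint empirical law of the vectors $\xi,\zeta,h$ tends to a standard Gaussian law, with convergence of second moments. Also, $h_{pq}^T(z_q-z_q^\perp)=o(n)$.

The vectors $Z_p$ and $v_p^l=m_p(x^l)$ are linear combinations of the $\xi$ and $\zeta$ with bounded coefficients. Pass to a further subsequence along which these coefficients, and the joint empirical laws including $z$ and $v$, converge. The inner products of the coefficient vectors give (7). Put $e=v-Z$ and $t_{pq}=\mathbb Eh_{pq}z_q$. By lower semicontinuity, (13) becomes

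$$\sqrt{\mu_p}\,\|e_p\|_2\le\sum_q\mu_q\sqrt{W_{pq}}\,t_{pq}.$$

Multiply by $\sqrt{\mu_p}\lambda_p$, sum over $p$, and apply Cauchy-Schwarz. This gives (8) with $t_q=(\sum_pt_{pq}^2)^{1/2}$, which equals $\mathbb Eh_qz_q$ for a unit linear combination $h_q$ of the $h_{pq}$. We have obtained an admissible system of value at least $S+\eta$, a contradiction. Since $\Psi$ is bounded, the first claim follows.

For the second claim, apply the first to functions $\pm\psi$ of $v^k$ alone, and use exchangeability within each class. **Q.E.D.**

Call two variance matrices *$\varepsilon$-close* if $|u^T(V-V')u'|\le\varepsilon n$ for all $u,u'\in[-1,1]^n$.

**Lemma 6** Fix $k,L,\mathcal I$ and $\eta>0$, and let the $\psi_i$ belong to a fixed uniformly bounded, equicontinuous family. There is $\varepsilon>0$ such that, if $A$ and $A'$ satisfy Assumption RI and have $\varepsilon$-close variance matrices, then $\Psi(A)\le\mathbb E\Psi(A')+\eta$ w.o.p.

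**Proof.** By Chebyshev's inequality, averages of such functions are uniformly continuous for $\|\cdot\|$ on bounded sets, uniformly in $n$. Put $y^0=x^0$, and let $\Phi(A)$ be the maximum over $y^1,\dots,y^k\in[0,L]^n$ and $z\in\mathcal I^n$ of

$$\frac1n\sum_i\psi_i\big(y_i^k,(Ay^k)_i,z_i,(Az)_i\big)-\Lambda\sum_{l=1}^k\|y^l-f(Ay^{l-1})\|^2.$$

Then $\Phi\ge\Psi$. At a maximizer, the penalty is at most $2\sup|\psi_i|$. On $\{\|A\|\le C\}$, this forces $\|y^k-x^k\|\to0$ uniformly as $\Lambda\to\infty$. Fix $\Lambda$ so that $\Phi\le\Psi+\eta/4$ on this event.

We can write $\Phi(A)=\max_Xn^{-1}\sum_i\ell_i(X_i,(AX)_i)$. Here $X$ has $k+2$ bounded columns, $X_i$ is its $i$th row, and the $\ell_i$ are uniformly bounded and equicontinuous. Changing one row of $A$ changes $\Phi$ by $O(1/n)$. The bounded differences inequality therefore gives $\Phi(A)\le\mathbb E\Phi(A)+\eta/4$ w.o.p.

It remains to compare expectations. With an arbitrarily small error, we may replace the $\ell_i$ by functions with three bounded derivatives, restrict the entries of $X$ to finite grids, and replace the maximum by

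$$\Phi_\omega=(\omega n)^{-1}\log\sum_X\exp\Big(\omega\sum_i\ell_i\Big)$$

for a large constant $\omega$. The third derivative of $\Phi_\omega$ in $A_{ij}$ is $O(1/n)$. Replace the entries one at a time by Gaussians of the same variance. By Taylor's formula, this changes $\mathbb E\Phi_\omega$ by $O(n^2\cdot n^{-3/2}\cdot n^{-1})=o(1)$.

Finally, interpolate linearly between the variances of the two Gaussian matrices. The derivative of $\mathbb E\Phi_\omega$ along this path is $\frac12\sum_{i,j}(V'_{ij}-V_{ij})\,\mathbb E\partial_{ij}^2\Phi_\omega$. With $\mathbf E$ denoting the Gibbs average over $X$,

$$n\,\partial_{ij}^2\Phi_\omega=\mathbf E\big[X_j^T\nabla^2\ell_iX_j\big]+\omega\,\mathbf E\big[(X_j^T\nabla\ell_i)^2\big]-\omega\big(\mathbf E[X_j^T\nabla\ell_i]\big)^2,$$

where the derivatives are taken in the second argument. The right side is an average of sums of boundedly many products $u_iu_j'$ of bounded factors. The derivative along the path is thus $O(\varepsilon)$. **Q.E.D.**

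**Proposition 2** Let Assumption RI hold, let the $f_i$ be responses bounded by $L$, and let $k\ge C$. In each case below there is a deterministic $x^0$ such that the stated properties hold w.o.p. The constants $C$ and $\tau$ do not depend on $k$ or $L$.

(a) If $\rho(V)\le2-1/K$ and $\|f(0)\|\le B$, then

$$\|z-x^k\|\le C\big(\|z-f(Az)\|+\tau^k\big)\quad\text{for all }z\in[0,L]^n. \tag{14}$$

(b) Suppose in addition that the $f_i$ are regular, $f_i(0)\le K$, and Assumption EX holds. Then (14) holds, $\|x^0\|\le C$, and with $D=\mathrm{diag}(\dot f_i(v_i^k))$,

$$\|z\|\le C\big(\big\||z-DAz|\wedge1\big\|+\tau^k\big)\quad\text{for all }z\in[-1,1]^n, \tag{15}$$

$$\big|\{i\mid v_i^k\text{ is within }\gamma\text{ of a breakpoint of }f_i\}\big|\le C\gamma n. \tag{16}$$

(c) Suppose instead that $V_{ij}=\kappa/n$, that all $f_i$ coincide, and that $\sigma$ is a stable fixed point of the corresponding one-type model. Then, with $x_i^0=N(\sigma)$, (15) and (16) hold, and

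$$\|x^{k+1}-x^k\|\le C\tau^k,\qquad\big|\|x^k\|^2-N(\sigma)^2\big|\le\tau^k. \tag{17}$$

**Proof.** Each property follows from an upper bound on a functional $\Psi$. For (14) and (15), use respectively

$$\psi_i(x,v,z,u)=(z-x)^2-2C^2(z-f_i(u))^2,$$
$$\psi_i(x,v,z,u)=z^2-2C^2\big(|z-\dot f_i(v)u|\wedge1\big)^2.$$

In the Gaussian setting of Lemma 5, Proposition 1 bounds the corresponding suprema $S$ by $2C^2\tau^{2k}$. For (17), use $(f_i(v)-x)^2$ and $\pm x^2$, together with (9).

For (16), use a $(1/\gamma)$-Lipschitz function of $v$ with values in $[0,1]$ that equals 1 within $\gamma$ of the breakpoints of $f_i$ and vanishes beyond $2\gamma$. By the last claim of Lemma 5, its expectation in the Gaussian setting is at most $C\gamma+o(1)$, wherever the breakpoints lie.

In case (c), Lemmas 5 and 6 with $\eta=\min(\gamma,\tau^{2k})/3$ finish the proof.

In cases (a) and (b), we first approximate the instance by a model. Lemma 1, applied to the kernel $nV$, gives $1\le w\le C$ with $Vw\le(2-1/(2K))w$. Fix a small $\varepsilon>0$. The responses bounded by $L$ form a precompact family for locally uniform convergence. We can therefore partition the indices into boundedly many classes with two properties. The $w_i$ agree within $\varepsilon$ on each class. The $f_i$ in class $p$ are within $\varepsilon$, on $[-1/\varepsilon,1/\varepsilon]$, of one response $f_p$ from a fixed finite list. In case (b), the list consists of regular responses with $f_p(0)\le K$.

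By the weak regularity lemma [10], this partition has a refinement, with a number of classes bounded independently of $n$, such that $V$ is $\varepsilon$-close to its matrix of block averages. Denote these averages by $W_{pq}/n$.

Consider any sequence of instances with $n\to\infty$. Along a subsequence, the number of classes and the $f_p$ are fixed, while $W$ and the class proportions converge. Absorb the classes of vanishing proportion into a remaining class, which affects $o(n)$ rows and columns. We obtain a limiting model.

Averaging the inequality for $w$ over each class shows that this model is subcritical when $\varepsilon$ is small, with a parameter that depends only on $K$ and $B$. In case (b), averaging Assumption EX gives $Wf(0)^2\ge1/(2K)$. The fixed point of Lemma 4 is then stable, again with such a parameter. Define $x^0$ from this fixed point.

On $\{\|A\|\le C\}$, replacing the $f_i$ by the $f_p$ changes the iterates and the functionals by amounts that tend to zero with $\varepsilon$. (For (16), we keep the original test functions.) Let $A'$ be the Gaussian matrix of the limiting model. For small $\varepsilon$ and large $n$, Lemma 5 gives the bounds above for $\mathbb E\Psi(A')$ up to $\eta$, and the variance matrices of $A$ and $A'$ are $2\varepsilon$-close.

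Every sequence of instances has such a subsequence. Hence suitable $x^0$ and $A'$ exist for all instances once $n$ is large enough, and Lemma 6 completes the proof. **Q.E.D.**

### 4.2 Vectors with Large Coordinates

The comparison with Gaussian matrices does not apply to vectors with a few very large coordinates. To handle them, we fix these coordinates and show that the remaining equations nearly determine the rest of the vector. The rows belonging to the large coordinates are independent of those equations, so (12) applies to them. Below, points are always selected measurably from compact sets.

**Proposition 3** Let Assumption RI hold with $\rho(V)\le2-1/K$, and let the $f_i$ be responses with $f_i(0)\le K$. For $R\ge1$ and $\eta\in(0,1)$ there is $\bar L$ such that, w.o.p., every $x\ge0$ with $\|x\|\le R$ and $\|H(x)\|\le\eta$ satisfies

$$\|x-x\wedge\bar L\|\le C_R\,\eta.$$

Here $C_R$ depends only on $K$ and $R$, and $\bar L$ only on $K$, $R$ and $\eta$.

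**Proof.** Let $J=\lceil R^2/\eta^2\rceil$. We will choose levels $1=L_0<L_1<\dots<L_J=\bar L$ recursively. Given $x$, there is $j<J$ such that the coordinates of $x$ in $(L_j,L_{j+1}]$ have norm at most $\eta$. Put $T=\{i\mid x_i>L_{j+1}\}$, so that $|T|\le R^2n/L_{j+1}^2$.

Let $z$ be obtained from $x$ by setting the coordinates above $L_j$ to zero. Approximate the restriction of $x$ to $T$ by a point $\hat x$ of an $\eta$-net of the ball of radius $R$ in $\mathbb R^T$. The net has at most $(3R/\eta)^{|T|}$ points, and $\|x-z-\hat x\|\le2\eta$.

Now fix $(j,T,\hat x)$. Let $A^\sharp$ be $A$ with the rows and columns in $T$ set to zero. Let $f_i^\sharp(v)=f_i(v+(A\hat x)_i)\wedge L_j$ for $i\notin T$, and let $f_i^\sharp=0$ for $i\in T$. Then $z$ belongs to

$$\mathcal S=\{z'\in[0,L_j]^n\mid\|z'\|\le R,\ \|z'-f^\sharp(A^\sharp z')\|\le C\eta\}.$$

The responses $f^\sharp$ are independent of $A^\sharp$, and $\|f^\sharp(0)\|\le K+CR$ when $\|A\|\le C$. Condition on $f^\sharp$ and apply (14) with $\tau^k\le\eta$. This shows that $\mathcal S$ has diameter at most $C_R\eta$, except with probability $C_je^{-c_jn}$. The constants $C_j,c_j$ do not depend on $L_{j+1}$.

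The set $\mathcal S$ depends only on the rows outside $T$. If it is nonempty, select $z^\circ\in\mathcal S$. By (12), $\|A(z^\circ+\hat x)\|_T\le\eta$, except with probability $2^{|T|}e^{-cn\eta^2/R^2}$.

The number of pairs $(T,\hat x)$ is at most $e^{\epsilon n}$, where $\epsilon\to0$ as $L_{j+1}\to\infty$. Choose $L_{j+1}\ge R/\eta$ so large that both conclusions hold w.o.p. for all pairs. Then $\|Ax\|_T\le C_R\eta$, and

$$\|x\|_T\le\eta+K(|T|/n)^{1/2}+\|Ax\|_T\le C_R\eta.$$

All coordinates above $\bar L$ lie in $T$, so the claim follows. **Q.E.D.**

We record a consequence. Fix $L\ge\bar L$, and let $x^k$ be the iterate of Proposition 2(a) for the responses $f\wedge L$. Applying (14) to $x\wedge L$ shows that, w.o.p.,

$$x\ge0,\quad\|x\|\le R,\quad\|H(x)\|\le\eta\quad\Longrightarrow\quad\|x-x^k\|\le C_R(\eta+\tau^k). \tag{18}$$

The next result is a quantitative counterpart of the partial P-matrix property. It allows a small fraction of the slopes to be changed arbitrarily.

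**Proposition 4** In case (b) or (c) of Proposition 2, let $\mathcal D$ be the convex set of diagonal matrices $E$ with entries in $[0,1]$ and $\|E-D\|\le k^{-3}$. There are $\eta>0$ and $k_0$, depending only on $K$ and $B$, such that for each $k\ge k_0$, w.o.p.,

$$\|\delta-EA\delta\|\ge\eta\|\delta\|\quad\text{for all }E\in\mathcal D,\ \delta\in\mathbb R^n.$$

**Proof.** We choose $\eta$ small, and then $k$ large. The constants $C$ below do not depend on $\eta$. Put $J=\lceil\eta^{-2}\rceil$ and $L_j=k^2\eta^{-j}$.

Suppose that $\|\delta\|=1$ and $\|\delta-EA\delta\|<\eta$ for some $E\in\mathcal D$. Choose $j<J$ such that the coordinates with $L_j<|\delta_i|\le L_{j+1}$ have norm at most $\eta$. Let $T=\{i\mid|\delta_i|>L_{j+1}\}$, so that $|T|\le n/L_{j+1}^2\le n/k^4$. Let $z$ retain the coordinates of $\delta$ of size at most $L_j$. Choose $\hat\delta$ from an $\eta$-net of the unit ball of $\mathbb R^T$ so that $\|\delta-z-\hat\delta\|\le2\eta$.

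The matrix $D$ depends on the rows in $T$. We remove this dependence by guessing the restrictions of $x^1,\dots,x^k$ to $T$. They have norm at most $C^k$, and we take each guess from a net of mesh $C_1^{-k}$, where $C_1$ is a large constant. There are at most $\exp(Ck^2|T|)$ sequences of guesses.

For each sequence, run the iteration outside $T$ with the guessed values on $T$. Call the result $\hat x^k$, and put $\hat D_i=\dot f_i((A\hat x^k)_i)$ for $i\notin T$. For the best guess, $\|\hat x^k-x^k\|\le k^{-12}$. Since $\dot f_i$ is $k^8$-Lipschitz, this guess has $\|\hat D-D\|_{T^c}\le k^{-3}$.

Let $\mathcal S$ consist of the vectors $z'\in[-L_j,L_j]^n$ with $\|z'\|\le1$ for which some diagonal $E'$ with entries in $[0,1]$ satisfies

$$\|E'-\hat D\|_{T^c}\le2k^{-3},\qquad\|z'-E'A(z'+\hat\delta)\|_{T^c}\le C\eta.$$

This set depends only on $j$, $T$, $\hat\delta$, the guess, and the rows outside $T$. There are at most $J\exp(Cn/k^2)$ choices of the first four. By (12) and a union bound, for large $k$, w.o.p. every nonempty such set contains a point $z^\circ$ with $\|A(z^\circ+\hat\delta)\|_T\le\eta$.

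Take the best guess. Then $z\in\mathcal S$. Put $u=z-z^\circ$, and let $E^\circ$ be the matrix associated with $z^\circ$. Outside $T$, the vector $u-DAu$ differs by at most $C\eta$ in norm from

$$r=(E-D)A(z+\hat\delta)-(E^\circ-D)A(z^\circ+\hat\delta).$$

By Cauchy-Schwarz, $n^{-1}\sum_{i\notin T}|r_i|\le Ck^{-3}$. Hence, for large $k$,
$$\||r|\wedge2L_j\|_{T^c}^2\le CL_jk^{-3}\le\eta^2.$$
The coordinates in $T$ contribute at most $2L_j/L_{j+1}=2\eta$ to $\||u-DAu|\wedge2L_j\|$. Applying (15) to $u/(2L_j)$, we obtain

$$\|u\|\le C\big(\||u-DAu|\wedge2L_j\|+2L_j\tau^k\big)\le C\eta.$$

It follows that $\|A\delta\|_T\le C\eta$, and so $\|\delta\|_T\le C\eta$. Thus $\|\delta-z\|\le C\eta$ and $\|z-EAz\|\le C\eta$. The same use of (15), now with $u=z$ and $r=(E-D)Az$, gives $\|z\|\le C\eta$. Therefore $1=\|\delta\|\le C\eta$, which is false for small $\eta$. **Q.E.D.**

To apply this result, let $\mathcal B=\{x\mid\|x-x^k\|\le k^{-12}\}$. For $x,x'\in\mathcal B$, call a diagonal matrix $E$ a *slope matrix* if $E_i$ is the difference quotient of $f_i$ between $(Ax)_i$ and $(Ax')_i$, or a one-sided derivative when these points coincide.

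By (16) and Chebyshev's inequality, all but $Ck^{-8}n$ indices have the following property: the interval $[v_i^k-\gamma,v_i^k+\gamma]$ contains both points and no breakpoint. For these indices, $|E_i-D_i|\le2K\gamma$. Thus $\|E-D\|\le Ck^{-4}$, and every slope matrix lies in $\mathcal D$ when $k$ is large. Since $H(x)-H(x')=(I-EA)(x-x')$, we conclude that

$$\|H(x)-H(x')\|\ge\eta\|x-x'\|\quad\text{for all }x,x'\in\mathcal B. \tag{19}$$

### 4.3 Proof of Theorem 1

*Step 1: An a priori bound.* Fix $\lambda\in[0,1]$, and apply (18) with $R=1$ to the responses $\lambda\alpha_iv_+$. For these responses, the vector $0$ is an exact solution. It and a unit vector cannot both be close to $x^k$. Hence there is a constant $\eta_0>0$ such that, w.o.p.,
$$\|x-\lambda\alpha(Ax)_+\|\ge3\eta_0\quad\text{for all }x\ge0\text{ with }\|x\|=1.$$
By a union bound over a finite grid, this holds for all $\lambda\in[0,1]$ simultaneously, with $2\eta_0$ in place of $3\eta_0$.

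Assumption GC and Jensen's inequality give $\|f(v)-\alpha v_+\|\le K(1+\|v\|)^{1-1/K}$. So there is $R\ge1$, depending only on $K$, such that

$$\|x-\lambda f(Ax)\|\ge\eta_0\|x\|\quad\text{for }x\ge0,\ \|x\|\ge R,\ \lambda\in[0,1]. \tag{20}$$

Every zero of $x-\lambda f(Ax)$ is nonnegative. By homotopy invariance, $H$ has degree one on the ball of radius $R$. In particular, it has a zero $x^*$ there.

*Step 2: Uniqueness and the error bound.* Choose $k$, depending only on $K$, so large that the results above apply and $4C_R\tau^k<k^{-12}$. Then choose $L>K+1$ at least as large as the level $\bar L$ that Proposition 3 gives for $R$ and the tolerance $\tau^k$. Let $x^k$ be the iterate of Proposition 2(b) for $f\wedge L$.

The bound $\|v^k\|\le C^{k+1}$ does not depend on $L$. We may therefore take $L$ so large that $v_i^k\le L-K-1$ for all but $k^{-8}n$ indices. For these indices, $f_i$ and $f_i\wedge L$ agree near $[v_i^k-\gamma,v_i^k+\gamma]$. Consequently, the slope matrices of the original responses also lie in $\mathcal D$, and (19) holds for the original map $H$.

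By (18), every $x\ge0$ with $\|x\|\le R$ and $\|H(x)\|\le\tau^k$ lies in the interior of $\mathcal B$. This applies in particular to $x^*$. For an arbitrary $x\ge0$, there are three cases.

- If $\|x\|\le R$ and $\|H(x)\|\le\tau^k$, then $\|x-x^*\|\le\|H(x)\|/\eta$ by (19).
- If $\|x\|\le R$ and $\|H(x)\|>\tau^k$, then $\|x-x^*\|\le2R\tau^{-k}\|H(x)\|$.
- If $\|x\|>R$, then $\|x-x^*\|\le2\|x\|\le2\|H(x)\|/\eta_0$ by (20).

This proves (iii), and (i) follows.

*Step 3: Strong non-degeneracy.* Let $J$ satisfy (2). Put $E_i^J=1/g_i'(x_i^*)$ for $i\in J$, and $E_i^J=0$ otherwise. Each $E_i^J$ is a one-sided derivative of $f_i$ at $(Ax^*)_i$, so $E^J\in\mathcal D$.

On $\mathcal B$, we have $H(x)=(I-E(x)A)(x-x^*)$ with $E(x)\in\mathcal D$. Since $\mathcal D$ is convex, Proposition 4 shows that the linear homotopy from $H$ to $(I-E^JA)(x-x^*)$ vanishes only at $x^*$. The local degree of $H$ at $x^*$ is therefore the sign of

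$$\det(I-E^JA)=\det\big(\nabla F(x^*)|_J\big)\Big/\prod_{i\in J}g_i'(x_i^*).$$

By Steps 1 and 2, this degree is one, which proves (ii). All auxiliary parameters were chosen in terms of $K$, so the constants in the probability bound depend only on $K$. **Q.E.D.**

## 5 Examples

### 5.1 Example for Theorem 1

**Example 1** Let $G$ be the adjacency matrix of any directed graph in which every vertex has out-degree at least $\epsilon n$, for a fixed $\epsilon>0$. Give the edges independent fair signs, and put $A_{ij}=\pm G_{ij}\sqrt{\kappa/n}$ for a fixed $\kappa>0$. Suppose that player $i$ chooses $x_i\ge0$ to maximize

$$\big(r_i+(Ax)_i\big)x_i-\tfrac12x_i^2,$$

where $G$ has no loops and the $r_i$ lie in a fixed compact subset of $(0,\infty)$. The Nash equilibria solve the NCP with $g_i(t)=t-r_i$. They are also the uninvadable equilibria of the corresponding Lotka-Volterra system.

Theorem 1 gives uniqueness, except with exponentially small probability, whenever $\kappa\rho(G)/n$ stays below 2 by a fixed margin. The conclusion persists if any subset of the players is given the capacity constraint $x_i\le1$, or the additional cost $x_i^3$. The weights are discrete, so ties may occur and strict complementarity cannot be taken for granted.

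For comparison, take i.i.d. Gaussian entries of variance $\kappa/n$, with $\kappa\in(1,2)$. The largest real eigenvalue of $A$ tends to $\sqrt\kappa$ in probability [16]. Thus $I-A$ has a negative real eigenvalue and is not a P-matrix. The global conditions fail with probability tending to one, while the local condition of [20] holds by Theorem 1.

### 5.2 Example for Theorem 2

**Example 2** For small $\varepsilon>0$, let

$$a=\tfrac{19}{20}\varepsilon,\qquad b=4\sqrt{\log(1/\varepsilon)},\qquad g(t)=t+\varepsilon/20.$$

The response is $f(v)=\min(b,\max(a,v-\varepsilon/20))$. It is constant for $v\le\varepsilon$.

**Proof of Theorem 2.** Put $\phi_0=(2\pi)^{-1/2}$ and $\Gamma(s)=N(s)^2/s^2$. The function $\Gamma$ is smooth on $(0,\infty)$, and $\Gamma(0+)=\infty$. For fixed $s>0$, a direct computation gives

$$\Gamma(s)=\frac12-\frac{\phi_0\varepsilon}{10s}+O(\varepsilon^2)-\varepsilon^{8/s^2+o(1)},$$

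where the last term is the effect of the upper bound $b$. By Sard's theorem, we can choose $\kappa_0$ so that $1/\kappa_0$ is a regular value of $\Gamma$ and

$$\tfrac12-0.15\,\phi_0\varepsilon<1/\kappa_0<\tfrac12-0.1\,\phi_0\varepsilon.$$

For small $\varepsilon$, we have $2<\kappa_0<\min(\kappa,3)$ and

$$\Gamma(1/2)<1/\kappa_0,\qquad\Gamma(2)>1/\kappa_0,\qquad\Gamma(4)<1/\kappa_0.$$

Hence there are $\sigma_1\in(0,1/2)$ and $\sigma_2\in(2,4)$ at which $\Gamma=1/\kappa_0$ and $\Gamma'<0$. These are fixed points of the one-type model with $W=\kappa_0$.

Both fixed points are stable, for a suitable $B$. Indeed, $\Gamma'=2(\beta-\Gamma)/s$ gives $\beta<1/\kappa_0$, and $\beta\ge0$ because $f'$ vanishes on the negative axis. Moreover,

$$\theta\le\mathbb P(\xi>\varepsilon/4)=\tfrac12-\tfrac14\phi_0\varepsilon+O(\varepsilon^3)<1/\kappa_0.$$

Suppose first that the entries have variance $\kappa_0/n$. Apply Proposition 2(c) and Proposition 4 at $\sigma_j$, for $j=1,2$. By (19) and invariance of domain, $H(\mathcal B)$ contains the open ball of radius $\eta k^{-12}$ around $H(x^k)$. By (17), $\|H(x^k)\|\le C\tau^k$. For large $k$, there is therefore a solution in $\mathcal B$ w.o.p.

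Again by (17), the norm of this solution tends to $N(\sigma_j)=\sigma_j/\sqrt{\kappa_0}$ as $k$ grows. Since $(\sigma_2-\sigma_1)/\sqrt{\kappa_0}>\sqrt3/2$, the two solutions are at distance at least $1/2$ for a fixed large $k$.

Finally, multiplying both $g$ and $A$ by $\sqrt{\kappa/\kappa_0}\ge1$ leaves the solutions unchanged and makes the variance equal to $\kappa/n$. **Q.E.D.**
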